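# Nearly Tight Bounds for Uniform Metrical Task Systems with Few Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider metrical task systems on a uniform space of $k$ points whose requests come from a known list of $m\ge2$ tasks. Let $R(k,m)$ be the worst case, over all such systems, of the optimal randomized competitive ratio against an oblivious adversary. We give an algorithm (the "Capacity Algorithm") and a lower bound which show that, for an absolute constant $c$,

$$\Big(1-\frac{c\ln^2 m}{m}\Big)\ln k-4\;\le\;R(k,m)\;\le\;\Big(1-\frac1{2m}\Big)\ln k+\ln\ln k+O(1).$$

Thus every fixed number of tasks allows the classical bound $H_k$ to be beaten by a constant factor for large $k$, while $O(\log k\,(\log\log k)^2)$ tasks can force $H_k-O(1)$. For two tasks we show that $R(k,2)=\frac12\log_2k+O(1)$, matching a lower bound of Bubeck and Rabani.

Keywords: *Online Algorithms; Randomized Algorithms; Task Systems; Lower Bounds.*

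## 1 Few Flavors, Many Settings, and Other Preliminaries

Bein, Larmore and Noga [2] introduce uniform task systems through the ice cream problem of [8], in which a vendor sells two flavors from a machine with two settings. Suppose the vendor buys a machine with $k$ settings but still sells only vanilla and chocolate. Changing the setting costs 1, and the cost of an order depends on the setting, for instance as in Table 1, where $B$ is a large integer.

| setting | $1$ | $2$ | $\cdots$ | $k$ |
|---|---|---|---|---|
| vanilla | $B^{-1}$ | $B^{-2}$ | $\cdots$ | $B^{-k}$ |
| chocolate | $B^{-k}$ | $B^{-(k-1)}$ | $\cdots$ | $B^{-1}$ |

**Table 1. A system with two tasks and $k$ states, from [6]**

The Wedge Algorithm of [2] guarantees this vendor the ratio $\frac32H_k-\frac1{2k}$, where $H_k=\sum_{i=1}^k 1/i$. The usual limit on improving such a guarantee is the lower bound $H_k$, but its proof uses $k$ different tasks. We ask how far the guarantee can be improved when there are only a few.

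A *uniform task system* has states $1,\dots,k$, at distance 1 from each other, and a list $\mathcal T$ of $m$ tasks, each a vector $\tau\in[0,\infty)^k$. The list may contain repetitions and is known to the algorithm. Each request is a member of $\mathcal T$. On seeing the request $\tau$, the algorithm may change its state, at *movement cost* 1. It then pays the *service cost* $\tau_i$ of its state $i$.

A randomized online algorithm is *$C$-competitive* if there is a constant $K$ such that its expected cost on every fixed request sequence is at most $C\cdot\mathrm{OPT}+K$, where $\mathrm{OPT}$ is the optimal offline cost. The *ratio* of a system is the infimum of the achievable values of $C$. We write $R(k,m)$ for the supremum of the ratios of all uniform systems with $k$ states and $m$ tasks. Throughout, $k,m\ge2$, and the constants in our bounds on $R(k,m)$ are absolute.

For unrestricted tasks, Borodin, Linial and Saks [5] prove the lower bound $H_k$ and the upper bound $2H_k$. Irani and Seiden [11] obtain $H_k+O(\sqrt{\log k})$, and Abernethy, Bartlett, Buchbinder and Stanton [1] obtain $\ln k+O(\log\log k)$.

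Restricted task sets are studied by Burley and Irani [7]. Bubeck and Rabani [6] introduce the parameter $m$. They show that the worst-case deterministic ratio is $\Theta(m\log(ek/m))$ for $m\le k$, and that $R(k,2)=\Theta(\log k)$. Their proof of the latter uses the system of Table 1 and gives $R(k,2)\ge\frac12\lfloor\log_2k\rfloor$. Gan, Sun and Umboh [9] continue this work for tasks with costs in $\{0,\infty\}$.

For fixed $m$, these results leave the coefficient of $\ln k$ anywhere between $1/(2\ln2)\approx0.721$ and $1$. To our knowledge it was open whether the coefficient is ever less than 1, and whether it depends on $m$. Let

$$\gamma_m=\frac1{m\ln\frac m{m-1}}.$$

Since $1/\gamma_m=\sum_{i\ge0}\frac{m^{-i}}{i+1}>\sum_{i\ge0}(2m)^{-i}$, we have $\gamma_m<1-\frac1{2m}$. We will prove the following.

- $R(k,2)\le\frac12\log_2k+O(1)$ (Theorem 1).
- $R(k,m)\le\gamma_m(\ln k+\ln\ln k)+O(1)$ (Theorem 2).
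- $R(k,m)\ge\big(1-O(\frac{\ln^2m}{m})\big)\ln k-4$, and $R(k,m)\ge(H_m-1)\lfloor\log_mk\rfloor$ (Theorem 3).

So, as $k$ grows, the fraction of $H_k$ that can be saved with $m$ tasks is $1/m$, up to a factor $O(\log^2m)$. Table 2 shows the coefficients for small $m$, where the second lower bound is the better one.

| $m$ | lower bound $(H_m-1)/\ln m$ | upper bound $\gamma_m$ | Irani–Seiden | Wedge |
|---|---|---|---|---|
| 2 | 0.721 | 0.721 | 1 | 1.5 |
| 3 | 0.759 | 0.822 | 1 | 1.5 |
| 4 | 0.781 | 0.869 | 1 | 1.5 |
| 10 | 0.838 | 0.949 | 1 | 1.5 |
| 100 | 0.909 | 0.995 | 1 | 1.5 |

**Table 2. Coefficients of $\ln k$ for systems with $m$ tasks**

For a vector $x$, let $|x|=\sum_i|x_i|$, and let $x^+$ be its positive part. Inequalities, products and exponentials of vectors are taken coordinatewise. We describe an algorithm by its distribution $\pi$ on the states (see [4]). Passing from $\pi$ to $\pi'$ costs $|(\pi-\pi')^+|$, and serving $\tau$ costs $\sum_i\pi_i\tau_i$.

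In proving upper bounds, we may assume that all service costs are as small as we like. Replace each task $\tau$ by $\tau/n$, and each request by $n$ copies. This preserves $m$ and does not increase $\mathrm{OPT}$. Given an algorithm for the new system, serve each original request from the cheapest of the $n$ distributions used for its copies. The service cost does not increase, and by the triangle inequality neither does the movement cost.

## 2 The Capacity Algorithm

The algorithm maintains a vector $u\ge0$ of *capacities*, with $|u|\ge1$, and any distribution $\pi\le u$. It moves only when a capacity falls.

**Lemma 1** *Let $\pi\le u$ be a distribution, and let $u'\ge0$ satisfy $|u'|\ge1$. Then some distribution $\pi'\le u'$ can be reached from $\pi$ at cost at most $|(u-u')^+|$.*

*Proof:* Since $|\min(\pi,u')|\le1\le|u'|$, there is a distribution $\pi'$ with $\min(\pi,u')\le\pi'\le u'$. Then $(\pi-\pi')^+\le(\pi-u')^+\le(u-u')^+$. $\square$

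We treat two tasks before giving the general definition. The states still worth occupying will form an interval, which shrinks from its ends. If it has $M$ states, the uniform distribution pays $1/M$ when an endpoint is lost. But a state at distance $\delta$ from the nearer end cannot be lost until the interval has at most $M-\delta$ states. We can therefore give it capacity $1/(M-\delta)$ now, at no additional cost later. These capacities sum to about $2\ln2$, so all of them can be divided by about $2\ln2$. A margin at the two ends controls the service cost.

**Theorem 1** *Every uniform task system with $k$ states and two tasks has a $\big(\frac12\log_2k+O(1)\big)$-competitive randomized online algorithm.*

*Proof:* Assume that all service costs are at most 1. Round each positive cost up to an integer power of 2, and call the rounded tasks $a$ and $b$. As long as there are distinct states $i,j$ with $a_i\le a_j$ and $b_i\le b_j$, discard $j$. The remaining states can be numbered so that

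$$a_i\le a_{i+1}/2,\qquad b_{i+1}\le b_i/2. \tag{1}$$

We work in phases. Let $N_a$ and $N_b$ count the requests of each kind in the current phase, including the request about to be served. A remaining state $i$ is *live* if $N_aa_i<2$ and $N_bb_i<2$. By (1), the live states form a shrinking interval.

The phase ends with the request that leaves no state live. At that point every original state has accumulated rounded cost at least 2 in the phase, and hence true cost at least 1. So every offline schedule pays at least 1 per complete phase.

Suppose the live interval is $[l,r]$. Put $M=r-l+1$ and $z=\lfloor\sqrt M\rfloor$, and define

$$u_i=\frac{\gamma_2\,(1+c_0/\sqrt M)}{\max(i-l+1,\;r-i+1)}\quad\text{for } l+z\le i\le r-z,$$

with $u_i=0$ elsewhere. For large $M$, the reciprocals of the denominators sum to at least

$$2\big(H_{M-z}-H_{\lceil M/2\rceil}\big)=2\ln2-O(M^{-1/2}).$$

As $\gamma_2=1/(2\ln2)$, we can fix constants $c_0>0$ and $M_0$ so that $|u|\ge1$ whenever $M\ge M_0$.

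While $M\ge M_0$, the algorithm keeps a distribution $\pi\le u$, paying at most 1 to reach one at the start of the phase. Before serving a request, it removes the states that cease to be live, one endpoint at a time, applying Lemma 1 after each removal. When $M<M_0$, it occupies any live state and stays as long as that state is live. The last request of the phase is served anywhere.

We first bound the movement cost. When an endpoint is removed, the numerator of $u_i$ increases, while the denominator and $z$ do not increase. Only one capacity can therefore fall, namely the one at the corresponding end of $[l+z,r-z]$. Its value is

$$\frac{\gamma_2(1+c_0/\sqrt M)}{M-z}=\frac{\gamma_2}M+O(M^{-3/2}).$$

Summing over $M\le k$ gives $\gamma_2\ln k+O(1)=\frac12\log_2k+O(1)$.

Next consider the requests served while the live interval is $[l,r]$, with $M\ge M_0$. At the last of them, $N_aa_r<2$ and $N_bb_l<2$. By (1), each state in $[l+z,r-z]$ has then accumulated less than $4\cdot2^{-z}$. The service cost of all such intervals is at most $\sum_M4\cdot2^{-\lfloor\sqrt M\rfloor}=O(1)$.

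Finally, once $M<M_0$, the algorithm visits fewer than $M_0$ states and pays at most 5 for each. The last request costs at most 1. Every phase, including an unfinished one, thus costs at most $\frac12\log_2k+O(1)$. $\square$

For general $m$ there is no interval. We use exponential weights instead, and ask how much weight each task could remove before the total falls to a given level $y$.

Let $w$ be a positive vector. For $\tau\in\mathcal T$ and $y>0$, define

$$s_\tau(w,y)=\inf\{s\ge0:|we^{-s\tau}|\le y\},\qquad d_\tau(w,y)=w\,\big(1-e^{-s_\tau(w,y)\,\tau}\big),$$

where $\inf\emptyset=\infty$ and $\infty\cdot0=0$.

**Lemma 2** *For every $\tau\in\mathcal T$ and $y>0$:*

- (a) *$|d_\tau(w,y)|\le(|w|-y)^+$.*
- (b) *If $w\le w'$, then $d_\tau(w,y)\le d_\tau(w',y)$ and $|d_\tau(w',y)-d_\tau(w,y)|\le|w'-w|$.*
- (c) *If $w'=we^{-\eta\tau}$ with $\eta\ge0$, and $y\le|w'|$, then $w'-d_\tau(w',y)=w-d_\tau(w,y)$.*

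*Proof:* By the definition,

$$|d_\tau(w,y)|=\min\Big\{(|w|-y)^+,\ \sum_{i:\tau_i>0}w_i\Big\}. \tag{2}$$

This gives part (a).

Part (b): The number $s_\tau(w,y)$ is nondecreasing in $w$, and so both factors of $d_\tau(w,y)$ are nondecreasing. The norm of the difference is therefore the difference of the norms. Each argument of the minimum in (2) grows by at most $|w'-w|$.

Part (c): The case $\tau=0$ is trivial. Otherwise $|we^{-s\tau}|$ is strictly decreasing in $s$, so $s_\tau(w,y)=\eta+s_\tau(w',y)$. $\square$

Put $\beta=1-1/m\ge\frac12$. The capacities belonging to $w$ are

$$u(w)=\gamma_m\int_{\beta|w|}^\infty g(w,y)\,\frac{dy}{y^2},\qquad\text{where}\quad g(w,y)=\Big(w-\sum_{\tau\in\mathcal T}d_\tau(w,y)\Big)^+.$$

Note that $0\le g(w,y)\le w$, and that $g(w,y)=w$ for $y\ge|w|$.

**Lemma 3** *Write $W=|w|$ and $W'=|w'|$.*

- (a) *$|u(w)|\ge1$.*
- (b) *$u(w)\le2\gamma_m\,w/W$.*
- (c) *If $w'=we^{-\eta\tau}$ with $\tau\in\mathcal T$ and $\eta\ge0$, then $|(u(w)-u(w'))^+|\le\gamma_m(W-W')/W'$.*
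- (d) *If $w'\ge w$, then $|(u(w)-u(w'))^+|\le4\gamma_m(W'-W)/W'$.*

*Proof:* Part (a): For $y\le W$, Lemma 2(a) gives $|g(w,y)|\ge W-m(W-y)$. Hence

$$\frac{|u(w)|}{\gamma_m}\ge\int_{\beta W}^W\frac{my-(m-1)W}{y^2}\,dy+\int_W^\infty\frac W{y^2}\,dy=\Big(m\ln\frac1\beta-1\Big)+1=\frac1{\gamma_m}.$$

Part (b): Use $g(w,y)\le w$ and $\int_{\beta W}^\infty y^{-2}dy\le2/W$.

Part (c): The range of integration for $w'$ contains that for $w$. For $y\le W'$, apply Lemma 2(c) to $\tau$ and Lemma 2(b) to the other tasks. This gives $g(w,y)\le g(w',y)$. For $y>W'$ we have $g(w,y)-g(w',y)\le w-w'$. Integrating, we obtain $u(w)-u(w')\le\gamma_m(w-w')/W'$.

Part (d): Let $\delta=W'-W$. The range $\beta W\le y\le\beta W'$ is dropped from the integral. Its contribution has norm at most

$$W\Big(\frac1{\beta W}-\frac1{\beta W'}\Big)=\frac\delta{\beta W'}.$$

For $\beta W'\le y\le W'$, Lemma 2(b) gives $|(g(w,y)-g(w',y))^+|\le m\delta$. The loss on this range is at most

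$$m\delta\Big(\frac1{\beta W'}-\frac1{W'}\Big)=\frac\delta{\beta W'}.$$

For $y>W'$ the integrand does not decrease. Adding the two losses and using $\beta\ge\frac12$ completes the proof. $\square$

It remains to say how the weights evolve. We use a multiplicative update in which part of the lost weight is shared among all states. This idea, and the way it is compared with $\mathrm{OPT}$, come from Herbster and Warmuth [10] and Blum and Burch [3]. Let

$$\alpha=\frac1{2+\ln k},\qquad\eta=\ln\Big(1+\frac k\alpha\Big),$$

and assume that $\eta\tau_i\le\alpha$ for all $\tau\in\mathcal T$ and all $i$. The Capacity Algorithm starts with $w=(1,\dots,1)$ and moves to a distribution $\pi\le u(w)$. It handles a request $\tau$ as follows.

1. Serve $\tau$ from $\pi$.
2. Set $w'=we^{-\eta\tau}$, and use Lemma 1 to restore $\pi\le u(w')$.
3. Set $w''_i=w'_i+\frac\alpha k(|w|-|w'|)$ for all $i$, and use Lemma 1 to restore $\pi\le u(w'')$.
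4. Replace $w$ by $w''$.

Formally, the movement in steps 2 and 3 takes place when the next request arrives.

**Theorem 2** *On every uniform task system with $k$ states and $m$ tasks, the Capacity Algorithm is $\big(\gamma_m(\ln k+\ln\ln k)+O(1)\big)$-competitive.*

*Proof:* Consider one request. Let $W,W',W''$ be the norms of $w,w',w''$, and let $\lambda=(W-W')/W$. We have $W''\ge W'\ge e^{-\alpha}W$. By Lemma 3(c) and (d), the movement cost is at most $\gamma_me^\alpha(1+4\alpha)\lambda$.

Since $1-e^{-x}\ge e^{-\alpha}x$ for $0\le x\le\alpha$, we have $\lambda\ge e^{-\alpha}\eta\sum_iw_i\tau_i/W$. By Lemma 3(b), the service cost is at most $2\gamma_me^\alpha\lambda/\eta$. The request therefore costs at most

$$\gamma_me^\alpha\Big(1+4\alpha+\frac2\eta\Big)\lambda. \tag{3}$$

To compare with $\mathrm{OPT}$, define the potentials $\Phi_i(w)=\ln\big(w_i/|w|+\alpha/k\big)$. All their values lie in one interval of length $\eta$. Since $W''=(1-(1-\alpha)\lambda)W$,

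$$\frac{w''_i}{W''}+\frac\alpha k=\frac{e^{-\eta\tau_i}w_i/W+(1+\alpha\lambda)\alpha/k}{1-(1-\alpha)\lambda}\ \ge\ e^{(1-\alpha)\lambda-\eta\tau_i}\Big(\frac{w_i}W+\frac\alpha k\Big).$$

Thus, for every state $i$,

$$(1-\alpha)\lambda\le\eta\tau_i+\Phi_i(w'')-\Phi_i(w).$$

Sum over all requests, taking $i$ to be the state of an optimal schedule. The potentials telescope, apart from at most $\eta$ for each move of the schedule and at most $\eta$ for the two ends together. Hence $(1-\alpha)\sum\lambda\le\eta\,(\mathrm{OPT}+1)$. By (3), the competitive ratio is at most

$$\gamma_m\,\frac{e^\alpha}{1-\alpha}\,\big((1+4\alpha)\eta+2\big).$$

The theorem follows because $\alpha<\frac12$, $\eta=\ln k+\ln\ln k+O(1)$ and $\alpha\eta=O(1)$. $\square$

## 3 The Lower Bound

We first reduce the problem to one about linear orders. A *top segment* of a set $L$, in a given order, is a nonempty subset of $L$ whose elements all lie above the other elements of $L$.

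A *deletion scheme* consists of $m$ linear orders on a set $X$ of $k$ points, together with a randomized procedure. The procedure starts with $L=X$. In each step it deletes from $L$ a proper top segment in one of the orders, until a single point, the *survivor*, remains.

The *yield* of a step is the minimum, over $x\in L$, of the probability that $x$ is deleted in that step, given the earlier deletions. The *value* of the scheme is its expected total yield. Let $D(k,m)$ be the supremum of the values of all schemes.

The next lemma uses geometrically spaced costs, as Bubeck and Rabani [6] do for two opposite orders.

**Lemma 4** *$R(k,m)\ge D(k,m)$.*

*Proof:* Fix a scheme of value $V$ and an integer $B\ge2$. Let $r_j(x)\in\{1,\dots,k\}$ be the rank of $x$ in order $j$, the top point having rank $k$. The states are the points of $X$, and task $j$ costs $B^{r_j(x)-k}$ at $x$.

Suppose a step deletes a top segment in order $j$ whose lowest point has rank $r$. Its *batch* consists of $B^{k-r}$ requests of task $j$. The batch costs at least 1 at each point of the segment, and at most $1/B$ at the eventual survivor.

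A phase of the request sequence is generated by an independent run of the scheme. For each step we issue its batch, and then repeat the batches of all earlier steps of the run. By moving to the survivor at the start, an offline schedule pays at most $1+k^2/B$ for the phase.

Suppose an online algorithm is at $x$ when a step begins. If $x$ is deleted in this step, or was deleted earlier in the run, then the algorithm pays at least 1 during the step, whether or not it moves. Given the past, this happens with probability at least the yield. Its expected cost per phase is therefore at least $V$. Taking many phases, we see that the ratio of the system is at least $V/(1+k^2/B)$. Now let $B\to\infty$. $\square$

**Lemma 5**

- (a) *$D(k,m)$ is nondecreasing in $k$.*
- (b) *$D(k_1k_2,m)\ge D(k_1,m)+D(k_2,m)$.*
- (c) *$D(m,m)\ge H_m-1$.*

*Proof:* Part (a): Place the additional points at the top of every order and delete them first.

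Part (b): Given schemes on $X_1$ and $X_2$, let order $j$ on $X_1\times X_2$ be the lexicographic product of their $j$th orders. Run the first scheme on the sets $\{x\}\times X_2$. Then run the second scheme inside the set that remains.

Part (c): Put point $j$ at the top of order $j$, and delete the points in uniformly random order. The yields are $\frac1m,\frac1{m-1},\dots,\frac12$. $\square$

By Lemma 5, $D(m^n,m)\ge n(H_m-1)$. This falls short of $\ln(m^n)$ by a constant for each of the $n$ factors, because in each factor the number of candidates drops to one. To do better, we keep many candidates at all times, splitting them as others are deleted.

The difficulty is that every candidate must be a top segment in some order, and the orders are fixed before the deletions are known. We solve it by showing that the current candidates have few ancestors. This is a discrete form of the estimate for the total length of Kingman's coalescent [13]. Sparse random marks then isolate each candidate, in the spirit of superimposed codes [12].

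**Lemma 6** *If $h\ge1$ is an integer and $m\ge16h\ln^2(4h^3)$, then $D(2^h,m)\ge h\ln2-3$.*

*Proof:* Let $X$ be the set of leaves of a complete binary tree of height $h$. We identify a node with the set of leaves below it, and we count a node among its own ancestors.

*The ideal process.* We first ignore the orders. Let $G_0$ consist of the root, and let $g_0=1$. For $t=1,\dots,h$, let $F_t$ be the set of children of the nodes in $G_{t-1}$. It has $f_t=2g_{t-1}$ members. Put $g_t=\min(f_t,h)$ for $t<h$, and $g_h=1$. In round $t$, delete uniformly random members of $F_t$, one at a time, until $g_t$ remain. These form $G_t$.

The numbers $f_t$ and $g_t$ are not random, and $f_t\le2h$. The total yield of this process is

$$Y=\sum_{t=1}^h(H_{f_t}-H_{g_t}).$$

For $f\ge g\ge1$ we have $\ln(f/g)-1/g\le H_f-H_g\le\ln(f/g)$. Moreover, $\sum_t\ln(f_t/g_t)=h\ln2$, and $g_t=h$ in every nonzero term with $t<h$. Therefore

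$$h\ln2-2\le Y\le h\ln2. \tag{4}$$

*Counting ancestors.* Fix $t$. For $0\le s\le t$, let $n_s$ be the number of nodes of depth $s$ that are ancestors of members of $F_t$. Then $n_0=1$ and $n_t=f_t$. Put $S_t=\sum_{s=1}^t(n_s-1)$. We claim that

$$\mathbf E\,e^{S_t/(4h)}\le2h. \tag{5}$$

Number each set $G_s$ in uniformly random order. A member of $F_s$ is specified by the number of its parent and one bit. Thus $G_s$ is described by an injection

$$\varphi_s:\{1,\dots,g_s\}\to\{1,\dots,g_{s-1}\}\times\{0,1\}.$$

These injections are uniform and independent.

For $1\le s<t$, condition on $\varphi_{s+1},\dots,\varphi_{t-1}$. This determines $n_s,\dots,n_t$. It also determines which numbers in $G_s$ belong to ancestors of $F_t$. The image of these numbers under $\varphi_s$ is a uniformly random subset of size $n_s$ of the $f_s$ children. The same is trivially true for $s=t$, where the subset is all of $F_t$.

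Now $n_{s-1}$ equals $n_s$ minus the number of sibling pairs in this subset. Consequently

$$\mathbf E[\,n_{s-1}\mid n_s,\dots,n_t\,]=n_s-\binom{n_s}2\frac1{f_s-1}\le n_s\,e^{-(n_s-1)/(4h)}.$$

So the expectation of $n_s\exp\big(\sum_{r=s+1}^t(n_r-1)/(4h)\big)$ does not increase as $s$ runs down from $t$ to $0$. This quantity equals $f_t\le2h$ at $s=t$, and equals $e^{S_t/(4h)}$ at $s=0$. This proves (5).

Let $N=4h\ln(4h^3)$. By (5), Markov's inequality and a union bound,

$$\Pr[\,S_t>N\text{ for some }t\,]\le h\cdot\frac{2h}{4h^3}=\frac1{2h}. \tag{6}$$

*The orders.* For each $j\le m$, give each non-root node the mark $j$ with probability $p=1/(2N)$. All these choices are independent of each other and of the ideal process. The *$j$-key* of a leaf is the binary string of length $h$ whose $s$th digit is 1 exactly when the leaf's ancestor at depth $s$ has mark $j$. Order $j$ sorts the leaves lexicographically by $j$-key, with larger keys on top and ties broken in a fixed way.

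For $v\in F_t$, call a node a *rival* of $v$ if it is an ancestor of some member of $F_t$ but not of $v$. There are exactly $S_t$ rivals. Say that $v$ is *exposed* if, for some $j$, the node $v$ has mark $j$ and none of its rivals does.

In that case, compare a leaf below $v$ with a leaf below another node $v'\in F_t$. Their $j$-keys agree down to the last common ancestor. From there through depth $t$, the second key contains only zeros, while the first has a one at depth $t$. So the first key is larger. It follows that an exposed node $v$ is a top segment of the remaining set throughout round $t$, for as long as it is not deleted.

Fix a run of the ideal process with $S_t\le N$ for all $t$. A given $j$ exposes a given $v\in F_t$ with probability

$$p(1-p)^{S_t}\ge p(1-pN)=\frac1{4N}.$$

So $v$ fails to be exposed with probability at most $e^{-m/(4N)}\le1/(4h^3)$, by the hypothesis on $m$. The sets $F_t$ have at most $2h^2$ members altogether. Together with (6), this shows that all of them are exposed with probability at least $1-1/h$. By averaging, we can fix the marks so that the same bound holds over the ideal process alone.

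*The scheme.* At the start of round $t$, check whether all members of $F_t$ are exposed. This depends only on the fixed marks and the earlier deletions. If they are, play round $t$ of the ideal process. Its deletions are legal and have their ideal yields. If they are not, delete all remaining points except the lowest one in order 1.

Yields are nonnegative, and with probability at least $1-1/h$ they sum to $Y$. By (4), the value is at least $(1-1/h)Y\ge Y-\ln2\ge h\ln2-3$. $\square$

**Theorem 3** *There is an absolute constant $c$ such that, for all $k,m\ge2$,*

$$R(k,m)\ge\Big(1-\frac{c\ln^2m}m\Big)\ln k-4.$$

*In addition, $R(k,m)\ge(H_m-1)\lfloor\log_mk\rfloor$.*

*Proof:* The second bound follows from Lemmas 4 and 5.

For the first, we may assume that $m$ is large, since a large $c$ makes the bound trivial for small $m$. Let $h$ be the largest integer with $16h\ln^2(4h^3)\le m$, so that $h=\Omega(m/\ln^2m)$. Write $n=\lfloor\log_2k\rfloor$ as a sum of at most $n/h+1$ positive integers, each at most $h$. Lemma 6 applies to each summand. Lemmas 4 and 5 then give

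$$R(k,m)\ge D(2^n,m)\ge n\ln2-3\Big(\frac nh+1\Big)\ge\Big(1-\frac5h\Big)\ln k-4.\qquad\square$$

For $m=2$, the second bound is that of [6]. With Theorem 1 it gives $R(k,2)=\frac12\log_2k+O(1)$.

## 4 Consequences and Remaining Questions

Our bounds are uniform in $k$ and $m$, so they show how many tasks are needed to make a uniform system nearly as hard as the unrestricted one.

**Corollary 1** *Let $m=m(k)$ and $k\to\infty$. The bound $R(k,m)\ge H_k-O(\log\log k)$ requires $m=\Omega(\log k/\log\log k)$, and it holds if $m\ge\ln k\,\ln\ln k$. If $m\ge\ln k\,(\ln\ln k)^2$, then $R(k,m)\ge H_k-O(1)$.*

*Proof:* Theorem 2 gives $R(k,m)\le\ln k-\frac{\ln k}{2m}+\ln\ln k+O(1)$, which proves the first claim. The other two follow by substitution in Theorem 3. $\square$

We can also say how far the Wedge Algorithm is from optimal for the vendor of Section 1. Let $\omega_i$ be the least cost of serving the requests so far and ending in state $i$. Initially $\omega=(0,1,\dots,1)$. By Lemma 2(a) of [2], the Wedge distribution is obtained by drawing $\theta$ uniformly from $[0,1]$ and then drawing a uniform state from $\{i:\omega_i\le\min\omega+\theta\}$. It is continuous in $\omega$.

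**Proposition 1** *On the system of Table 1, with $k$ fixed, the competitive ratio of the Wedge Algorithm tends to $\frac32H_k-\frac1{2k}$ as $B\to\infty$.*

*Proof:* The upper bound is Theorem 1 of [2]. For the lower bound, let $B\ge3$ and request vanilla $3B^{k-1}$ times. Identical requests are served optimally from a single state. So after $n$ of them,

$$\omega_i=\min\big(x_i,\ 1+\min_jx_j\big),\qquad\text{where } x_1=\frac nB\text{ and }x_i=1+\frac n{B^i}\text{ for }i>1.$$

Up to errors $O(1/B)$, the vector $\omega$ therefore moves as follows, in increments of at most $1/B$. First $\omega_1$ rises from 0 to 1. Then $\omega_1,\dots,\omega_{k-1}$ rise from 1 to 2, one after another.

In the limit $B\to\infty$, the first rise takes the probability of state 1 linearly from 1 to $1/k$. This costs $1-\frac1k$ in movement and $\frac12(1+\frac1k)$ in service. Each later rise takes the probability of the rising state linearly from $1/j$ to 0, for $j=k,\dots,2$, and costs $\frac3{2j}$. By continuity, the whole run costs at least $\frac32H_k-\frac1{2k}-o(1)$.

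At the end, $\omega$ is exactly $(1,\dots,1,0)$ plus the constant $1+3/B$. This is the mirror image of the initial vector, so we can repeat the run with chocolate and continue to alternate. Each run adds $1+3/B$ to $\mathrm{OPT}$. $\square$

The analysis in [2] is thus tight even for two tasks. On two-task systems, its worst-case guarantee can be improved by a factor tending to $3\ln2\approx2.08$ as $k$ grows, and by no more.

For $m\ge3$ our bounds do not determine the coefficient of $\ln k$ exactly. For three tasks it lies between $0.758$ and $0.823$. For large $m$, the saving is known up to a factor $O(\log^2m)$. In Lemma 6, one logarithm comes from the number of ancestors, and the other from requiring every candidate to be exposed. We conjecture that both can be removed, so that the coefficient is $1-\Theta(1/m)$.
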